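# Polylogarithmic Regret per Change of Minimiser in Online Submodular Minimisation from Two Free Evaluations of Each Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online minimisation of submodular costs on $n$ elements that take values in $[0,1]$ and are fixed in advance. In each of $N$ rounds, the decision maker sees the cost of only two sets and is not charged for these evaluations. The cost may change by at most a known amount $V$ between the two. We give a polynomial-time Gaussian zeroth-order method with expected dynamic regret $\tilde O(n^{5/2}\Gamma+n^{5/4}V\sqrt{N\Gamma})$, where $\Gamma-1$ is the number of changes of the minimiser. This number is at most the path length and need not be known. For $V=0$, the horizon therefore enters only through logarithms. We prove a lower bound of $\Omega(\min\{N,\,n^2\Gamma+nV\sqrt{N\Gamma}\})$. Hence the dependence on $N$, $\Gamma$ and $V$ is optimal up to logarithms, while a gap of at most $\sqrt n$ remains in the dimension. If the optimal values are known, observing only the incurred cost suffices for regret $\tilde O(n^3\Gamma)$.

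## I. INTRODUCTION

This paper concerns the sequence of problems

$$\min_{S\subseteq[n]} f_k(S),\qquad k=1,\dots,N,$$

where each $f_k:2^{[n]}\to[0,1]$ is submodular. The costs are fixed in advance and may vary arbitrarily from one round to the next. In round $k$, a decision maker commits to a set $S_k$. It also picks two sets $A_k,A_k^+$ and observes only

$$f_k(A_k)\quad\text{and}\quad f_{k^+}(A_k^+).\tag{1}$$

Here $f_{k^+}$ is the cost at the time of the second evaluation. It can be any set function, also fixed in advance, with $|f_{k^+}-f_k|\le V$ for a known $V\in[0,1]$. The evaluations are not charged, and performance is measured by

$$\text{D-Regret}_N=\sum_{k=1}^N\Big(f_k(S_k)-\min_{S\subseteq[n]}f_k(S)\Big).$$

Online submodular minimisation goes back to Hazan and Kale [1], who considered static regret. Farzin et al. [2] applied the Gaussian oracle of [3] to the Lovász extension, which takes about $2n$ uncharged evaluations per round. They reported dynamic regret $O(n^{3/2}\sqrt{NP_N^*})$, where $P_N^*$ is the path length of the minimisers. They also let the cost change within a round, and for one of their oracles this adds a term of order $VN$. The follow-up [4] uses two evaluations, one of which is charged. It obtains $O((1+\sqrt{P_N^*})N^{3/4})$ for fixed $n$, with exponent $2/3$ when $V$ is small. Ito studied few-point feedback for stochastic costs [5] and regret bounds that depend on a suboptimality gap [6].

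A power of $N$ is unavoidable against a general moving comparator. The comparator above is special, however, because it minimises every individual cost. With exact gradients, this is known to help. For smooth convex costs whose gradients vanish at the minimisers, the regret can be linear in the path length [7]. The online Newton step [8] has logarithmic regret when the linearised regret is nonnegative in every round, a fact used in [9]. Two values of a set function do not determine a subgradient of its Lovász extension, nor even one value of the extension, so these arguments do not apply to (1).

We show that two values nevertheless suffice. Let $\Gamma_N^*-1$ be the least number of changes in a sequence of minimisers, so that $\Gamma_N^*\le1+P_N^*$. Theorem 2 gives a polynomial-time algorithm with

$$\mathbb E[\text{D-Regret}_N]=\tilde O\Big(n^{5/2}\,\Gamma_N^*+n^{5/4}\,V\sqrt{N\Gamma_N^*}\Big).\tag{2}$$

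For $V=0$, this is, to our knowledge, the first bound from a constant number of evaluations per round that is polynomial in $n$, polylogarithmic in $N$, and free of gap or distributional assumptions. It is smaller than the bound of [2] once $N/\Gamma_N^*$ exceeds $n^2$ by a polylogarithmic factor. A version holds when the comparison sets are only approximate minimisers.

Theorem 4 shows that (2), with $n^2$ and $n$ in place of $n^{5/2}$ and $n^{5/4}$, is a lower bound whenever it is below $N$. In this model, polynomial growth in the horizon is therefore caused only by the change of the cost between the two evaluations. We do not determine the optimal power of $n$.

The method builds on the Gaussian Newton schemes for bandit convex optimisation of Lattimore and György [10] and Fokkema et al. [11], whose regret bounds are of order $\sqrt N$. We use three further ingredients.

- The variance of our oracle is bounded in terms of the current regret and $V^2$. This permits a constant step size when $V=0$.
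- Each evaluation depends only on the coordinates near one threshold. Sampling thresholds accordingly saves a factor $\sqrt n$.
- Shallow cuts, as in the ellipsoid method [12], keep the perturbations inside the cube.

Changes of the minimiser are handled by the dyadic scheme of [13] with a second-order weight analysis as in [14].

*Outline:* Section II collects the background. Section III contains the algorithms, the regret bounds and the lower bound. Section IV gives an example, and Section V concludes.

*Notation:* We write $\chi_S$ for the indicator vector of $S$, $e_i$ for the $i$th unit vector, and $S_\tau(x)=\{i:x(i)>\tau\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The notation $\tilde O$ hides powers of $\ln(2nN)$. Running times count real arithmetic operations. Throughout,

$$\ell=C_0\ln(2nN),\qquad c=\sqrt\ell,\qquad R=64c^3n,\qquad \lambda=\frac1{4cR}.$$

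A quantity is *negligible* if its norm is at most $(2nN\ell)^Ce^{-\ell/C}$ for an absolute constant $C$ that does not depend on $C_0$. The symbol $\varepsilon$ denotes such a quantity and may change between occurrences. Only finitely many such estimates are used, and the absolute constant $C_0$ is taken so large that each is at most $1/(4N)$.

## II. PRELIMINARIES

### A. Submodular Functions and Comparison Sequences

**Definition 1.** A set function $f$ is *submodular* if $f(S)+f(T)\ge f(S\cap T)+f(S\cup T)$ for all $S,T\subseteq[n]$. For $x\in\mathbb R^n$ with $x(j_1)\ge\dots\ge x(j_n)$, its *Lovász extension* is

$$f^L(x)=f(\emptyset)+\sum_{m=1}^n x(j_m)\big[f(\{j_1,\dots,j_m\})-f(\{j_1,\dots,j_{m-1}\})\big].$$

**Lemma 1 ([15], [16]).** Let $f:2^{[n]}\to[0,1]$ be submodular. Then $f^L$ is convex on $\mathbb R^n$ and $1$-Lipschitz in each coordinate. For $x\in[0,1]^n$, we have $f^L(x)=\int_0^1f(S_\tau(x))\,d\tau$.

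To *round* $x$ means to return $S_\tau(x)$ for a fresh uniform $\tau\in[0,1]$. We write $\bar f_k=f_k-\min_Sf_k(S)$, which also takes values in $[0,1]$.

**Definition 2.** For a sequence of sets $O=(O_1,\dots,O_N)$, let

$$\Gamma(O)=1+|\{k<N:O_k\ne O_{k+1}\}|,\qquad \Delta(O)=\sum_{k=1}^N\bar f_k(O_k).$$

We put $\Gamma_N^*=\min\{\Gamma(O):\Delta(O)=0\}$.

For any sequence of minimisers, each change adds at least $1$ to the path length $P_N^*=\sum_k\|\chi_{O_{k+1}}-\chi_{O_k}\|$. Hence $\Gamma_N^*\le1+P_N^*$.

### B. Gaussian Smoothing

Let $\phi:\mathbb R^n\to\mathbb R$ be convex and $n$-Lipschitz. For $u\sim\mathcal N(0,I)$, put $s(a)=\mathbb E\,\phi(a+u)$. Integration by parts gives $\nabla^2s(a)=\mathbb E[\nabla\phi(a+u)u^\top]$, so $0\preceq\nabla^2s(a)\preceq nI$. It also gives

$$g:=\nabla s(0)=\mathbb E[\phi(u)u],\qquad H:=\nabla^2s(0)=\mathbb E[\phi(u)(uu^\top-I)].\tag{3}$$

The next lemma is a version of the quadratic surrogate bounds in [10], [11]. We include a direct proof.

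**Lemma 2.** If $\|v\|\le R$, then

$$2\langle g,v\rangle+\lambda v^\top Hv-4\operatorname{tr}H\le2\phi(v)-2s(0)+\varepsilon .$$

*Proof.* Let $t=2\lambda$, and write $v=\|v\|e$ with $\|e\|=1$. Let $a$ lie on the segment from $0$ to $tv$, so that $\|a\|\le1/(2c)$. The distributional Hessian of $\phi$ is a measure $\mathcal H$ with positive semidefinite values. With $\varrho$ the standard Gaussian density, $\nabla^2s(a)=\int\varrho(z-a)\,\mathcal H(dz)$.

On the slab $|\langle z,e\rangle|\le c$, we have $|\ln(\varrho(z-a)/\varrho(z))|\le\frac12+\frac18<\ln2$. Outside the slab, both $\varrho(z)$ and $\varrho(z-a)$ are at most

$$e^{-(c-1)^2/2}\big(\varrho(z-ce)+\varrho(z+ce)\big).$$

Since $\nabla^2s(\pm ce)\preceq nI$, it follows that

$$\tfrac12H-\varepsilon I\preceq\nabla^2s(a)\preceq2H+\varepsilon I.\tag{4}$$

Now apply the subgradient inequality at $tv+u$ and take expectations. This gives

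$$\phi(v)\ge s(tv)+(1-t)\langle\nabla s(tv),v\rangle-\operatorname{tr}\nabla^2s(tv).$$

Convexity gives $s(tv)\ge s(0)+t\langle g,v\rangle$. By (4),

$$\langle\nabla s(tv),v\rangle\ge\langle g,v\rangle+\tfrac t2v^\top Hv-\varepsilon,\qquad \operatorname{tr}\nabla^2s(tv)\le2\operatorname{tr}H+\varepsilon.$$

The claim follows from $(1-t)t/2\ge\lambda/2$. ∎

## III. MAIN RESULTS

We first construct the random oracle and treat a fixed comparison set. We then let the minimiser move, consider bandit feedback, and prove the lower bound.

### A. A Random Oracle from Two Evaluations

The state of the method is a point $x$ and a positive definite matrix $B$. Put $\sigma_i=\sqrt{(B^{-1})_{ii}}$. The state is *admissible* if

$$c\sigma_i\le\min\{x(i),\,1-x(i),\,n^{-1/2}\}\qquad\text{for all }i.\tag{5}$$

Fix an admissible state and a parameter $D\in[\sqrt n,n]$. For $\tau\in[0,1]$, define the window

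$$W_\tau=\{i:|x(i)-\tau|\le c\sigma_i\}.$$

Let $\Pi_\tau$ be the orthogonal projector onto the span of $\{B^{-1/2}e_i:i\in W_\tau\}$. Let $q$ be the probability density on $[0,1]$ proportional to $D+|W_\tau|$. By (5), $\int_0^1|W_\tau|\,d\tau\le2\sqrt n$, and therefore

$$q(\tau)\ge\frac{D+|W_\tau|}{3D}\ge\frac13,\qquad\text{and}\qquad q(\tau)\le2\ \text{ if }D=n.\tag{6}$$

Draw $u\sim\mathcal N(0,I)$ and $\tau\sim q$ independently. Let $X=x+B^{-1/2}u$, and obtain $\bar X\in[0,1]^n$ by clipping each $X(i)$ to $[x(i)-c\sigma_i,\,x(i)+c\sigma_i]$. Take $A_k=S_\tau(\bar X)$, and let $A_k^+$ be an independent rounding of $x$. With $\xi=\Pi_\tau u$, the oracle returns

$$y=\frac{f_k(A_k)-f_{k^+}(A_k^+)}{q(\tau)},\qquad \hat g=y\,\xi,\qquad \hat H=y\,(\xi\xi^\top-\Pi_\tau).\tag{7}$$

**Lemma 3.** Let $\phi(u)=\bar f_k^L(x+B^{-1/2}u)$ and $s_k=\mathbb E\,\phi(u)$, and define $g,H$ by (3). Then $\phi$ is convex and $n$-Lipschitz, $0\le\bar f_k^L(x)\le s_k$, and $|y|\le6$. The biases $\mathbb E\hat g-g$ and $\mathbb E\hat H-H$ are negligible, and

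$$\mathbb E\big[(D+|W_\tau|)\,y^2\big]\le3D\,(4s_k+2V^2)+\varepsilon.\tag{8}$$

If $D=n$, then also $\mathbb E\bar f_k(A_k)\le2s_k+\varepsilon$.

*Proof.* The first claims follow from Lemma 1, $\sum_i\sigma_i\le n$, Jensen's inequality and (6). Put $\bar\phi(u)=\bar f_k^L(\bar X)$. Since $|\phi-\bar\phi|\le\sum_i|X(i)-\bar X(i)|$, the Gaussian tail bound shows that $\phi-\bar\phi$ has negligible $L^2$ norm.

Fix $\tau$. For $i\notin W_\tau$, membership of $i$ in $A_k$ does not depend on $u$. For $i\in W_\tau$, the coordinate $X(i)$ is a function of $\xi$. Thus $A_k$ is a function of $\xi$. Moreover,

$$\mathbb E[u\mid\xi]=\xi,\qquad\mathbb E[uu^\top-I\mid\xi]=\xi\xi^\top-\Pi_\tau.$$

Both right-hand sides have mean zero. So neither $\min_Sf_k(S)$ nor $f_{k^+}(A_k^+)$, which are independent of $u$, contributes to the means in (7). Integrating over $\tau$ and using Lemma 1 gives

$$\mathbb E\hat g=\mathbb E[\bar\phi(u)u],\qquad\mathbb E\hat H=\mathbb E[\bar\phi(u)(uu^\top-I)].$$

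The biases are therefore negligible by the Cauchy–Schwarz inequality.

Let $Y=q(\tau)y$. Since $\bar f_k$ takes values in $[0,1]$,

$$Y^2\le2\big(\bar f_k(A_k)-\bar f_k(A_k^+)\big)^2+2V^2\le2\bar f_k(A_k)+2\bar f_k(A_k^+)+2V^2.$$

By (6), the left-hand side of (8) is at most

$$3D\int_0^1\mathbb E[Y^2\mid\tau]\,d\tau\le3D\big(2\,\mathbb E\bar\phi+2\bar f_k^L(x)+2V^2\big),$$

which proves (8). If $D=n$, then $q\le2$ gives $\mathbb E\bar f_k(A_k)\le2\,\mathbb E\bar\phi$. ∎

### B. Fixed Minimiser

For a horizon $T\le N$, define

$$K_T=\ell^5n^2D+\ell^3nV\sqrt{DT},\qquad \eta=\frac{\ell^3n^2}{256\,K_T}.$$

These choices give

$$\eta\,\ell^2D\le\tfrac1{256},\qquad \eta^2\ell^2DV^2T\le\tfrac{\ell^2n^2}{256^2}.\tag{9}$$

> **Algorithm 1: ZO-Newton$(T,D)$**
>
> 1. Set $x=(\frac12,\dots,\frac12)$ and $B=I$. Call Repair.
> 2. In each round $k$:
>    - Set $x_k=x$ and query the oracle (7).
>    - If $\|\xi\|^2>\ell|W_\tau|$, halt.
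>    - Update simultaneously $x\leftarrow x-\eta B^{-1/2}\hat g$ and $B\leftarrow B+\eta\lambda B^{1/2}\hat HB^{1/2}$.
>    - Call Repair.
>
> **Repair.** While some $i$ violates (5), perform the following pass:
>
> - If $\sigma_i<1/(4NR)$, halt.
> - Set $b=1$ if $x(i)<c\sigma_i$. Otherwise set $b=-1$ if $1-x(i)<c\sigma_i$, and $b=0$ if not.
> - Update simultaneously $x\leftarrow x+bB^{-1}e_i/\sigma_i$ and $B\leftarrow B+e_ie_i^\top/(R\sigma_i^2)$.
>
> After halting, $B$ stays fixed, $x_k=0$ and $A_k=A_k^+=\emptyset$.

Whenever the update in Step 2 is performed, $\|\eta\lambda\hat H\|\le6\eta\lambda\ell n\le\frac12$. Hence $B$ stays positive definite.

Fix a set $O$ and move its indicator slightly into the cube by putting

$$x^\circ=\big(1-\tfrac1N\big)\chi_O+\tfrac1{2N}(1,\dots,1).$$

By convexity, $\bar f_k^L(x^\circ)\le\bar f_k(O)+1/N$. We analyse the algorithm through

$$Q=(x^\circ-x)^\top B(x^\circ-x),\qquad\Psi=Q-\frac4\lambda\ln\det B.$$

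**Lemma 4.** A call of Repair makes $O(nR\ell)$ passes and increases $\operatorname{tr}B$ by at most $32nN^2R^2$. A pass that starts with $Q\le R^2$ does not halt and does not increase $\Psi$.

*Proof.* By the Sherman–Morrison formula, a pass on $i$ adds the same amount $\sigma_i^{-2}/R$ to $B_{ii}$ and to $\sigma_i^{-2}$. It increases no $\sigma_j$. At the start of a call, $\sigma_i^{-2}\ge1$, because either $B=I$ or $B$ is at least half of an admissible matrix. Directly after a completed pass on $i$, we have $\sigma_i^{-2}\le2(4NR)^2$. The first two claims follow.

Suppose that $Q\le R^2$, and put $z=(x^\circ(i)-x(i))/\sigma_i$. By the Cauchy–Schwarz inequality, $|z|\le R$. If $b\ne0$, then $x^\circ(i)\in[\frac1{2N},1-\frac1{2N}]$ gives $\frac1{2N}<(R+c)\sigma_i$. If $b=0$, then $c\sigma_i>n^{-1/2}$. In both cases $\sigma_i\ge1/(4NR)$, so the pass does not halt.

The pass changes $Q$ by

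$$-2bz+b^2+(z-b)^2/R.$$

If $b=0$, then $x(i)\in[0,1]$ and $z^2\le c^2n\le R$, so the change is at most $1$. If $b\ne0$, then $bz\in[-c,R]$. The change is convex in $bz$, negative at $R$, and at most $5c$ at $-c$. Meanwhile, $\frac4\lambda\ln\det B$ increases by $16cR\ln(1+1/R)\ge8c$. ∎

**Theorem 1.** Run Algorithm 1 for at most $T\le N$ rounds, with feedback (1), on submodular costs with values in $[0,1]$ that are fixed in advance. Suppose that some set $O$ satisfies $\sum_k\bar f_k(O)\le K_T$. Then

$$\mathbb E\sum_k\bar f_k^L(x_k)\le2^{22}K_T.$$

If $D=n$, the same bound holds for $\mathbb E\sum_k\bar f_k(A_k)$.

*Proof.* Call a round *regular* if, at its start, the algorithm has not halted and $Q\le R^2$. Write $\mathbb E_k$ for expectation given the history before round $k$.

*Step 1: one update.* In a regular round, put

$$v=B^{1/2}(x^\circ-x),\qquad\omega=\ell|W_\tau|,\qquad M=\eta\lambda\hat H.$$

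Then $\|v\|\le R$ and $\lambda\omega\le1/256$. Let $G_k$ be the event that $\|\xi\|^2\le\omega$ and $|\langle v,\xi\rangle|\le cR$. Since $\Pi_\tau$ has rank at most $|W_\tau|$, this event fails with conditional probability at most $2(n+1)e^{-\ell/2}$. On $G_k$,

$$\|\hat H\|\le|y|\omega,\qquad|\operatorname{tr}\hat H|\le|y|\omega,\qquad\|\hat H\|_F^2\le2y^2\omega^2.$$

After the update, $Q=(v+\eta\hat g)^\top(I+M)(v+\eta\hat g)$. Since $\|M\|\le\frac12$, we have $\ln\det(I+M)\ge\operatorname{tr}M-\|M\|_F^2$. Hence $\Psi$ increases by at most

$$\eta L+\eta^2\hat g^\top(I+M)\hat g+2\eta^2\lambda\,v^\top\hat H\hat g+4\eta^2\lambda\|\hat H\|_F^2,$$

where

$$L=2\langle v,\hat g\rangle+\lambda v^\top\hat Hv-4\operatorname{tr}\hat H.$$

Note that $\hat H\hat g=y^2(\|\xi\|^2-1)\xi$. On $G_k$, the last three terms of the increase are therefore at most $\frac32$, $\frac12$ and $1$ times $\eta^2\omega y^2$, respectively. So on $G_k$ the increase is at most

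$$U_k:=(\eta L+3\eta^2\omega y^2)\,\mathbf 1_{G_k}.$$

On $G_k$ we also have $|L|\le|y|(2cR+\lambda c^2R^2+4\omega)\le3cR|y|$. It follows that $|U_k|\le4\eta cR|y|$. In rounds that are not regular, set $U_k=s_k=0$.

*Step 2: a supermartingale.* Consider a regular round. Lemmas 2 and 3 give

$$\mathbb E_kL\le2\bar f_k^L(x^\circ)-2s_k+\varepsilon.$$

The quantity $|L|$ is at most $1+\|u\|^2$ times a fixed polynomial in $n$ and $\ell$. Inserting $\mathbf 1_{G_k}$ therefore changes its mean by a negligible amount.

Let $\theta=\ell/R^2$, so that $|\theta U_k|\le1$. Inequality (8) bounds both $\mathbb E_k[\omega y^2]$ and $\mathbb E_k[y^2]$, and we obtain

$$\mathbb E_kU_k+\theta\,\mathbb E_kU_k^2\le2\eta\bar f_k^L(x^\circ)-2\eta s_k+\eta^2(9\ell D+48\ell^2)(4s_k+2V^2)+\varepsilon.$$

By (9), $228\,\eta\ell^2D\le1$, so the variance term in $s_k$ is absorbed by the regret term. The right-hand side is thus at most $a_k-\eta s_k$, where

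$$a_k=2\eta\big(\bar f_k(O)+\tfrac1N\big)+114\,\eta^2\ell^2DV^2+\tfrac1N.$$

The hypothesis on $O$ and (9) give $\sum_ka_k\le3\ell^3n^2\le R^2/8$.

Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\big(\theta\sum_{k\le m}(U_k+\eta s_k-a_k)\big)$ is a supermartingale. By Ville's inequality, except with probability $e^{-\ell/4}$,

$$\sum_{k\le m}(U_k+\eta s_k)\le\tfrac38R^2\qquad\text{for all }m.\tag{10}$$

*Step 3: the size of $B$.* In any round before halting, integration by parts and Lemma 1 give

$$\operatorname{tr}(BH)=\mathbb E_k\langle\nabla\bar f_k^L(X),B^{1/2}u\rangle\le\sqrt{n\operatorname{tr}B}\le\frac{\operatorname{tr}B}{2N}+nN.$$

The mean of $\hat H\,\mathbf 1\{\|\xi\|^2\le\ell|W_\tau|\}$ differs negligibly from $H$. Together with Lemma 4, this shows that the conditional expected increase of $\operatorname{tr}B$ in one round is at most

$$\operatorname{tr}B/N+nN+32nN^2R^2.$$

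Consequently, $\mathbb E\operatorname{tr}B=O(nN^3R^2)$ after Step 1 of the algorithm and at the end of every round. The trace only grows during Repair. By Markov's inequality and a union bound, except with negligible probability, $\operatorname{tr}B\le e^\ell$ at all times. In that case, at all times,

$$\frac4\lambda\ln\det B\le16cR\,n\ell=\tfrac14R^2.\tag{11}$$

*Step 4: conclusion.* With probability at least $1-1/N$, both (10) and (11) hold and $G_k$ occurs in every regular round. On this event we argue by induction over the updates and passes.

Initially, $\Psi=Q\le n/4\le R^2/8$. Suppose that $Q\le R^2$ has held so far. By Step 1 and Lemma 4, the next operation does not halt, and afterwards $\Psi\le R^2/8+\sum U_k$. Here the sum runs over the updates made so far. By (10) and (11),

$$Q+\eta\sum s_k\le\tfrac18R^2+\tfrac38R^2+\tfrac14R^2<R^2.$$

Thus every round is regular, and $\sum_ks_k\le R^2/\eta=2^{20}K_T$. The complementary event contributes at most $T/N\le1$ to either expectation in the theorem. Both claims now follow from Lemma 3. ∎

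### C. Moving Minimiser

We may assume that $N$ is a power of two, by appending zero costs. Let $J=1+\log_2N$. A *dyadic interval* of level $j\in\{0,\dots,J-1\}$ is a set of rounds $\{m2^j+1,\dots,(m+1)2^j\}\subseteq[N]$. We run one copy of Algorithm 1 per level and share the two evaluations among the copies.

> **Algorithm 2: Tracking**
>
> Put $\gamma_j=1/(48J+V2^{j/2})$. In each round $k$:
>
> 1. For each level $j$ at which a dyadic interval begins, start a new copy of ZO-Newton$(2^j,\sqrt n)$ and set $w_j=1$. Let $x^j$ be the current point of the copy at level $j$.
> 2. Draw a level from the distribution $p_j\propto\gamma_jw_j$. Round its point to obtain $S_k$.
> 3. Independently, draw a uniform level $m$ and toss a fair coin.
> 4. On heads, let copy $m$ perform one round, and set $\hat r=0\in\mathbb R^J$.
> 5. On tails, round $x^m$ to obtain $A_k$, and take $A_k^+=S_k$. Set $\hat r_m=2J\big(f_k(A_k)-f_{k^+}(A_k^+)\big)$ and $\hat r_j=0$ for $j\ne m$.
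> 6. For all $j$, set $w_j\leftarrow w_j(1+\gamma_jd_{k,j})$, where $d_{k,j}=\langle p,\hat r\rangle-\hat r_j$.

**Theorem 2.** Let $f_1,\dots,f_N:2^{[n]}\to[0,1]$ be submodular, and let $|f_{k^+}-f_k|\le V$ for a known $V\in[0,1]$. Suppose that all these functions are fixed in advance. Algorithm 2 uses the two uncharged evaluations (1) and $\operatorname{poly}(n,\ell)$ operations per round. For every sequence of sets $O$, it satisfies

$$\mathbb E[\text{D-Regret}_N]\le C\Big(\ell^7n^{5/2}\,\Gamma(O)+\ell^4n^{5/4}\,V\sqrt{N\Gamma(O)}+\ell^2\Delta(O)\Big),$$

where $C$ is an absolute constant. In particular, (2) holds, and for $V=0$ the expected dynamic regret is $O\big(n^{5/2}(1+P_N^*)\ln^7(2nN)\big)$.

*Proof.* The running time follows from Lemma 4. In round $k$, put $r_{k,j}=\bar f_k^L(x^j)$ and $r_k=\sum_jp_jr_{k,j}$. Then $r_k=\mathbb E_k\bar f_k(S_k)$.

*Step 1: comparison with one copy.* We have $|d_{k,j}|\le4J$, so $|\gamma_jd_{k,j}|\le1/12$ and the weights stay positive. Line 6 preserves $\sum_jw_j$, by the definition of $p$. Fewer than $2N$ copies are ever started, so $w_j\le2N$ at all times. Let $\mathcal I$ be a dyadic interval of level $j$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, we get

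$$\sum_{k\in\mathcal I}d_{k,j}\le\frac{\ln(2N)}{\gamma_j}+\gamma_j\sum_{k\in\mathcal I}d_{k,j}^2.\tag{12}$$

The term $f_{k^+}(S_k)$ shifts the mean of every $\hat r_j$ by the same amount. Hence $\mathbb E_kd_{k,j}=r_k-r_{k,j}$. The estimate of $Y^2$ in Lemma 3 gives $\mathbb E_k\hat r_j^2\le4J(r_{k,j}+r_k+V^2)$. Therefore

$$\mathbb E_kd_{k,j}^2\le2\sum_ip_i\,\mathbb E_k\hat r_i^2+2\,\mathbb E_k\hat r_j^2\le8J(3r_k+r_{k,j}+2V^2).$$

Taking expectations in (12) and using $24J\gamma_j\le\frac12$ yields

$$\mathbb E\sum_{k\in\mathcal I}r_k\le3\,\mathbb E\sum_{k\in\mathcal I}r_{k,j}+O\big(\ell^2+\ell V\sqrt{|\mathcal I|}\big).\tag{13}$$

*Step 2: good intervals.* Call $\mathcal I$ *good* if $O_k$ is constant on $\mathcal I$ and $\sum_{k\in\mathcal I}\bar f_k(O_k)\le K_{|\mathcal I|}$, where $D=\sqrt n$. Let $\mathcal I$ be good, and condition on the set of its rounds in which copy $j$ is run. The copy then faces a fixed sequence of costs to which Theorem 1 applies.

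Each round is given to copy $j$ with probability $1/(2J)$, independently of $r_{k,j}$. Hence $\mathbb E\sum_{k\in\mathcal I}r_{k,j}\le2J\cdot2^{22}K_{|\mathcal I|}$. With (13) and $J\le\ell$, this gives

$$\mathbb E\sum_{k\in\mathcal I}r_k=O(\ell K_{|\mathcal I|}).\tag{14}$$

*Step 3: summation.* Every single round is good, so the maximal good dyadic intervals partition $[N]$. If $[N]$ itself is good, (14) proves the theorem. Otherwise, each maximal good interval has a parent that is not good, and there are two cases.

First, $O$ may change inside the parent. At level $j$, there are at most $\min\{2\Gamma(O),N2^{-j}\}$ intervals of this kind. Summing two geometric series gives

$$\sum_j2^{j/2}\min\{2\Gamma(O),N2^{-j}\}=O\big(\sqrt{N\Gamma(O)}\big).$$

The sum of $K_{|\mathcal I|}$ over these intervals is therefore

$$O\Big(\ell^6n^{5/2}\,\Gamma(O)+\ell^3n^{5/4}V\sqrt{N\Gamma(O)}\Big).$$

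Second, the sum of $\bar f_k(O_k)$ over the parent may exceed $K_{2|\mathcal I|}\ge K_{|\mathcal I|}$. Each parent has two children, and the parents at one level are disjoint. So these intervals contribute at most $2J\Delta(O)$ to the sum of $K_{|\mathcal I|}$.

Adding (14) over the partition completes the proof. ∎

**Remark 1.** The evaluations cannot be charged in Theorem 2, as a standard argument for switching bandits shows [17]. Take $n=1$, $V=0$, $N=m^2$, $f_k(\emptyset)=\frac12$ and $f_k(\{1\})=1$. An algorithm that plays or evaluates $\{1\}$ in at least $m/2$ rounds in expectation pays at least $m/4$. Any other algorithm avoids $\{1\}$, with probability at least $\frac12$, throughout one of the $m$ blocks of length $m$. Setting $f_k(\{1\})=0$ on that block gives regret at least $m/4$, although $\Gamma_N^*\le3$.

### D. Bandit Feedback with Known Optimal Values

The obstruction in Remark 1 disappears when the decision maker can tell that it is doing badly. This is the case, for example, when every cost has minimum zero.

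**Theorem 3.** Let $f_1,\dots,f_N:2^{[n]}\to[0,1]$ be submodular and fixed in advance. Suppose that the decision maker knows $\min_Sf_k(S)$ and observes only the incurred cost $f_k(S_k)$. There is an algorithm with $\operatorname{poly}(n,\ell)$ operations per round and

$$\mathbb E[\text{D-Regret}_N]=O(\ell^5n^3\,\Gamma_N^*).$$

*Proof.* Run ZO-Newton$(N,n)$ with $V=0$, and play $S_k=A_k$. In (7), replace $f_{k^+}(A_k^+)$ by $\min_Sf_k(S)$. The proof of Lemma 3 remains valid, since this value is independent of $u$ and now $Y^2\le\bar f_k(A_k)$. Hence Theorem 1 applies.

Start a new run whenever the observed regret of the current run exceeds $2^{23}K_N$. Each run then has regret at most $2^{23}K_N+1$.

Split $[N]$ into $\Gamma_N^*$ intervals, each with a common minimiser. Consider a run that starts in one of these intervals. By Theorem 1 and Markov's inequality, it exceeds its budget within that interval with conditional probability at most $\frac12$. So the expected number of runs that start in each interval is at most $2$. The claim follows from $K_N=\ell^5n^3$. ∎

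### E. Lower Bound

Both constructions below hide a random set and bound the information on each of its coordinates separately, as in Assouad's method. Random modular costs were also used for lower bounds in [5]. The additional requirement here is that the hidden set must minimise every realised cost.

**Theorem 4.** There is an absolute constant $c_0>0$ with the following property. Let $1\le\Gamma\le N$ be an integer and let $V\in[0,1]$. For every randomised algorithm with feedback (1), there are submodular costs with values in $[0,1]$, fixed in advance, such that $|f_{k^+}-f_k|\le V$, $\Gamma_N^*\le\Gamma$ and

$$\mathbb E[\text{D-Regret}_N]\ge c_0\min\big\{N,\ n^2\Gamma+nV\sqrt{N\Gamma}\big\}.$$

This holds even if $A_k^+$ may depend on $f_k(A_k)$. The bound with $V=0$ also holds in the setting of Theorem 3.

*Proof.* We use random costs, so it suffices to treat deterministic algorithms. Take $\Gamma$ independent blocks of $T=\lfloor N/\Gamma\rfloor$ rounds, followed by zero costs. Each block has a uniformly random hidden set $O$ that minimises all its costs. It suffices to give two constructions for one block, with expected regret $\Omega(\min\{T,n^2\})$ and $\Omega(\min\{T,nV\sqrt T\})$, respectively.

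*First construction.* Draw $i_k\in[n]$ uniformly and independently, and let

$$f_k(S)=f_{k^+}(S)=|\chi_S(i_k)-\chi_O(i_k)|.$$

These costs are modular and have minimum zero. Given the history, the pair of answers in round $k$ is $o(i_k,\chi_O(i_k))$ for some map $o:[n]\times\{0,1\}\to\{0,1\}^2$. Looking at the first answer shows that $o(i,0)\ne o(i,1)$.

Let $\pi_{k,i}$ be the probability that $i\in O$, given $O\setminus\{i\}$ and the history before round $k$. This is a martingale in $k$ that starts at $\frac12$. Write $\pi=\pi_{k,i}$. For $b\in\{0,1\}$, let $n_b$ be the number of $j\ne i$ with $o(j,\chi_O(j))=o(i,b)$.

The answer $o(i,1)$ has conditional probability $(n_1+\pi)/n$. By Bayes' rule, it changes $\pi$ by $\pi(1-\pi)/(n_1+\pi)$. Its contribution to the expected squared increment is therefore

$$\frac{\pi^2(1-\pi)^2}{n(n_1+\pi)}\le\frac{\pi}{n(n_1+1)}.$$

Likewise, $o(i,0)$ contributes at most $(1-\pi)/(n(n_0+1))$. Other answers leave $\pi$ unchanged.

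Partition $[n]$ into at most four classes according to the value of $o(j,\chi_O(j))$, and let $\mathcal C(i)$ be the class of $i$. Adding the two contributions gives

$$\sum_i\mathbb E(\pi_{k+1,i}-\pi_{k,i})^2\le\frac1n\,\mathbb E\sum_i\frac1{|\mathcal C(i)|}\le\frac4n.$$

The decision $S_k$ disagrees with $O$ at $i$ with probability at least

$$\mathbb E[\pi_{k,i}(1-\pi_{k,i})]=\tfrac14-\mathbb E\big(\pi_{k,i}-\tfrac12\big)^2.$$

By orthogonality of martingale increments, the expected regret in round $k$ of the block is at least $\frac14-4(k-1)/n^2$. This is at least $\frac18$ for $k-1\le n^2/32$, as required. Taking $A_k=S_k$ covers the setting of Theorem 3.

*Second construction.* Let $V>0$ and $\delta=\min\{\frac12,\,nV/(10\sqrt T)\}$. Put

$$f_k(S)=\frac\delta n|S\triangle O|+z_k,\qquad f_{k^+}(S)=\frac\delta n|S\triangle O|+z_k^+.$$

The offsets are independent, with density $\rho(z)=\frac4V\sin^2(2\pi z/V)$ on $[0,V/2]$; here $\pi$ is the usual constant. We have $\int((\sqrt\rho)')^2=4\pi^2/V^2$. Hence the Hellinger affinity between $\rho$ and its translate by $\delta/n$ is at least

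$$1-\frac{2\pi^2\delta^2}{n^2V^2}\ge1-\frac1{5T}.$$

Flipping one coordinate of $O$ translates the conditional law of each answer by $\delta/n$. The laws of the two resulting histories, which have at most $2T$ answers, therefore have affinity at least $(1-\frac1{5T})^{2T}\ge\frac35$. By Le Cam's inequality, every decision is wrong at each coordinate with probability at least $\frac14(\frac35)^2=0.09$. The expected regret of the block is at least $0.09\,\delta T$. ∎

## IV. ILLUSTRATIVE EXAMPLE

We give an analytic example, a graph version of the online semi-supervised clustering task in [2]. Suppose that $n$ data points move over time. In round $k$, they have similarities $w_k(i,j)\ge0$ and label evidence $\alpha_k(i),\beta_k(i)\ge0$, with total weight at most $1$. The cost of the labelling $S$ is the submodular function

$$f_k(S)=\sum_{i\in S,\,j\notin S}w_k(i,j)+\sum_{i\notin S}\alpha_k(i)+\sum_{i\in S}\beta_k(i).$$

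The decision maker sees none of the weights.

Suppose that the points move arbitrarily between rounds while the best labelling changes $\Gamma-1$ times. By Theorem 2, two evaluations of each cost give regret $\tilde O(n^{5/2}\Gamma)$. If the points also move between the evaluations, and this changes the cost by at most $V$, the regret grows by $\tilde O(n^{5/4}V\sqrt{N\Gamma})$. If the exact minimiser fluctuates but one labelling stays nearly optimal, the term $\Delta(O)$ allows us to compare with that labelling instead.

Finally, suppose that no similarity joins the two true clusters and that the label evidence is correct. Then every cost has minimum zero, and Theorem 3 gives regret $\tilde O(n^3\Gamma)$ from the incurred costs alone.

## V. CONCLUSIONS AND FUTURE WORK

We considered bounded submodular costs that are fixed in advance and observed through two uncharged evaluations per round. Up to logarithms and powers of $n$, the optimal dynamic regret is $\min\{N,\Gamma+V\sqrt{N\Gamma}\}$, and it is attained in polynomial time without knowledge of $\Gamma$. With known optimal values, bandit feedback suffices for a bound that is linear in $\Gamma$ and polylogarithmic in $N$.

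Several questions remain. For $V=0$, the regret per change of the minimiser lies between $\Omega(n^2)$ and $\tilde O(n^{5/2})$, and we have not closed this gap. Our bound treats a change of one element like a change of the whole set, so a finer dependence on the path may be possible. It would also be useful to remove the knowledge of $V$ and to allow costs that react to past decisions. The constants and logarithmic factors have not been optimised, and we have not tested the algorithms numerically.
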